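\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Bh}{\mathrm{Bh}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dom}{\trianglelefteq}
\newcommand{\alg}{\texttt{PR-MNL}}

\title{Variance-Adaptive Minimax Regret without Resets for\\
Infinite-Horizon Multinomial Logistic MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

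\begin{document}
\maketitle

\begin{abstract}
We consider learning, from a single trajectory, a Markov decision process (MDP)
whose transitions follow a multinomial logistic (MNL) model of dimension $d$.
For average-reward MDPs of diameter $D$, Park, Kwon, and Lee proved a regret
upper bound of $\tO(dD\sqrt T)$ over $T$ steps, and a lower bound of
$\Omega(d\sqrt{DT})$ on instances with exponentially many actions. We give a
polynomial-time algorithm whose regret has leading term
$\tO(\sqrt{d\ell\,\cV_T})$. Here $\ell=\min\{d,\log(eSA)\}$, $S$ and $A$ are the
numbers of states and actions, and $\cV_T$ is the cumulative variance of the
optimal bias function $v^*$. The leading term is at most
$\tO(\sqrt{d\ell\,\spn(v^*)T})\le\tO(\sqrt{d\ell DT})$, and the algorithm is given
no bound on the variance, the span, or the diameter. Thus the factor $\sqrt D$
between the known bounds disappears, and a further factor $\sqrt d$ is saved when
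$SA$ is polynomial in $T$. A lower bound of $\Omega(\sqrt{d\ell DT/\log d})$ shows
that the worst-case rate is optimal up to logarithmic factors. For discount factor
$\gamma$, we obtain the leading term $\tO(d(1-\gamma)^{-3/2}\sqrt T)$, which
matches the known lower bound.
\end{abstract}

\section{Introduction}

Function approximation allows a reinforcement learning (RL) agent to pay for the
number of parameters of its environment instead of the number of states. The
theory is most complete for linear models. In average-reward linear mixture MDPs,
for example, regret of order $d\sqrt{\spn(v^*)T}$ is attainable and is optimal
when the number of actions is unrestricted \citep{wu22,chae24}. A linear function
of features is rarely a probability distribution, however, and this led
\citet{hwang23} to model transitions by a multinomial logistic (MNL) function.

For $K$ episodes of length $H$, \citet{li24} and \citet{cho24} obtained regret
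$\tO(dH^2\sqrt K+\kappa^{-1}d^2H^2)$ in the MNL model, where $\kappa$ bounds
products of transition probabilities from below. \citet{boudart26} made the
leading term variance-dependent and left the infinite-horizon case open. For that
case, the best guarantees we know are those of \citet{park25}. Their algorithm
\texttt{UCMNLK} has regret $\tO(dD\sqrt T+\kappa^{-1}d^2D)$ when it is given a
bound $D$ on the diameter, and they proved a lower bound of $\Omega(d\sqrt{DT})$.

Two questions remain. The first is the power of $D$. The second is the power of
$d$, because the lower bound uses $2^{d-1}$ actions. It says nothing about MDPs
small enough for value iteration to be run. In logistic bandits with few arms,
the correct power is $\sqrt d$ \citep{jun21}, but the proof needs covariates that
are independent of the noise. In an MDP the noise is the next state, which
determines the next covariate, and no reset ever breaks this dependence.

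\paragraph{Our Contributions}
We answer both questions for communicating MDPs. Let $\ell=\min\{d,\log(eSA)\}$.
Table~\ref{tab} compares the bounds.

\begin{table}[h]
\caption{Regret Bounds for Infinite-Horizon MDPs with MNL Transitions}\label{tab}
\centering\small
\begin{tabular}{l|c|c}
\toprule
 & Average-Reward & Discounted-Reward, $H=(1-\gamma)^{-1}$\\
\midrule
Upper bound \citep{park25} & $\tO(dD\sqrt T+\kappa^{-1}d^2D)$
 & $\tO(dH^2\sqrt T+\kappa^{-1}d^2H^2)$\\
Upper bound (Theorems~\ref{thm:avg}, \ref{thm:disc})
 & $\tO(\sqrt{d\ell\,\spn(v^*)T}+\kappa^{-1/2}d^2D)$
 & $\tO(dH^{3/2}\sqrt T+\kappa^{-1/2}d^2H^2)$\\
\midrule
Lower bound \citep{park25} & $\Omega(d\sqrt{DT})$ for $A=2^{d-1}$
 & $\Omega(dH^{3/2}\sqrt T)$ for $A=2^{d-1}$\\
Lower bound (Theorem~\ref{thm:lb}) & $\Omega(\sqrt{d\ell DT/\log d})$ & \\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We design \alg, a pilot-and-replay algorithm with regret
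$\tO(\sqrt{d\ell\,\cV_T}+\kappa^{-1/2}d^2D)$, where $\cV_T$ is the cumulative
variance of $v^*$ along the trajectory. Even in the worst case, the leading term
is smaller than that of \texttt{UCMNLK} by a factor $\sqrt{dD/\ell}$. The
algorithm does not know $D$, $\spn(v^*)$, or $\cV_T$. Apart from their effect on
$\kappa$, the norms of the features and the parameter enter only through
logarithms.
\item We prove a lower bound of $\Omega(\sqrt{d\ell DT/\log d})$ with constant
$\kappa$. Hence $\sqrt{d\ell DT}$ is the minimax rate for large $T$, up to
logarithmic factors.
\item For discounted-reward MDPs, which need not be communicating, we close the
gap of $(1-\gamma)^{-1/2}$ between the bounds of \citet{park25}.
\end{itemize}

\alg\ does not plan over a confidence set for the transition function. It explores
in a \emph{pilot}, travels back to the start of each pilot episode, and
\emph{replays} that episode. The replayed episodes are independent, and the travel
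affects only the additive term of the regret. A chain of logarithmically many
Newton steps on nested subsets of the replayed data then removes the bias caused
by the non-linearity. Finally, estimated variance is treated as one more kind of
uncertainty to explore, which makes the algorithm adaptive.
Appendix~\ref{app:related} identifies the earlier ideas on which these steps build.

\section{Preliminaries}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|v\|_M=\sqrt{v^\top Mv}$, and $\preceq$ is the
positive semidefinite order. For a distribution $q$ and a function $f$ on the
states, $qf$ and $\Var_q(f)$ are the mean and variance of $f$, and
$\spn(f)=\max f-\min f$. The squared Hellinger distance is
$\Hel^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2\le2$. The notation $O(\cdot)$ hides
absolute constants, and $\tO(\cdot)$ also hides powers of the logarithm $\iota$
in~\eqref{eq:par}, which involves neither $S$ nor $A$.

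\subsection{Infinite-Horizon Average-Reward MDP}

The MDP has $S\ge2$ states $\cS$, $A$ actions $\cA$, and a known reward function
$r$ with values in $[0,1]$. We abbreviate a pair $(s,a)$ to $x$, and $s$ denotes
the state of $x$ whenever both appear in a formula. At time $t$ the learner plays
$x_t=(s_t,a_t)$ and moves to $s_{t+1}\sim p_{x_t}$. The diameter $D$ is the maximum,
over states $s$ and $z$, of the least expected time needed to reach $z$ from $s$.
When $D<\infty$, there are an optimal gain $J^*$ and a bias function $v^*$ such
that the gaps
\[
\Delta(x)=J^*-r(x)+v^*(s)-p_xv^*
\]
satisfy $\min_a\Delta(s,a)=0$ for all $s$, and $\spn(v^*)\le D$
\citep{puterman,jaksch10}. We fix such a $v^*$ with minimum zero. With
$\Var_x=\Var_{p_x}$, define
\[
\regret(T)=TJ^*-\sum_{t=1}^Tr(x_t),\qquad \cV_T=\sum_{t=1}^T\Var_{x_t}(v^*).
\]

\subsection{Discounted-Reward MDP}

For $\gamma\in[0,1)$, let $V^*$ be the optimal discounted value function. For the
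history-dependent policy $\pi$ of the learner, let $V_t^\pi(s_t)$ be the expectation
of $\sum_{i\ge0}\gamma^ir(x_{t+i})$ given the history up to $s_t$. As in
\citet{park25}, $\regret(\pi,T)=\sum_{t=1}^T(V^*(s_t)-V_t^\pi(s_t))$.

\subsection{Multinomial Logistic Model}

Each pair $x$ has a known set $\cS_x$ of possible successors and known features
$\varphi(x,s')\in\mathbb R^d$. The true transition is $p_x=p_x^{\theta^*}$ for an
unknown $\theta^*$, where
\[
p_x^\theta(s')=\frac{\exp(\varphi(x,s')^\top\theta)}
{\sum_{s''\in\cS_x}\exp(\varphi(x,s'')^\top\theta)},\qquad s'\in\cS_x.
\]

\begin{assumption}\label{a1}
$\|\varphi(x,s')\|_2\le L_\varphi$ for all $x,s'$, and
$\theta^*\in\Theta=\{\theta:\|\theta\|_2\le L_\theta\}$.
\end{assumption}

\begin{assumption}\label{a2}
$p_x^\theta(s')p_x^\theta(s'')\ge\kappa>0$ for all $x$, all $s',s''\in\cS_x$, and
all $\theta\in\Theta$.
\end{assumption}

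These are the assumptions of \citet{park25}. They phrase the second one along the
random trajectory, while we state it for every pair, as \citet{boudart26} do. We
use it only through its consequence $p_x^\theta(s')\ge1/\rho$, where
$\rho=\kappa^{-1/2}$. The learner knows $L_\varphi$, $L_\theta$, $\kappa$, and $T\ge2$.

\section{Algorithm and Regret Bounds}

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0\ge10^8$. We
make no attempt to optimize constants. Put $\lambda=L_\theta^{-2}$,
$n=\lceil\log_2(2d)\rceil$, and
\begin{equation}\label{eq:par}
\iota=\log\frac{e\,dT(1+L_\theta L_\varphi)}{\delta},\quad
\beta^2=c_0d\iota,\quad \omega^2=c_0\ell\iota,\quad
m=c_0\rho\beta^2,\quad N=\lceil c_0md\iota^3\rceil.
\end{equation}
The algorithm runs in epochs with scales $\alpha=1,2,4,\dots$. In the epoch with
scale $\alpha$, we set
\[
B=10^5\alpha,\qquad \eta=\frac{13\,\omega^2}{m\alpha},\qquad
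\text{so that}\quad \eta\alpha\le13/c_0\le10^{-6}.
\]
Lemmas~\ref{lem:est}, \ref{lem:cost}, \ref{lem:cert}, and \ref{lem:ind} below hold
for \alg\ on one event of probability at least $1-\delta$. We call it the
\emph{good event} and specify it in Appendix~\ref{app:tools}.

\subsection{Estimating the Transition Function by Pilot and Replay}\label{sec:est}

Let $\bar\varphi_x(\theta)$ and $G_x(\theta)$ be the mean and the covariance matrix
of $\varphi(x,\cdot)$ under $p_x^\theta$. Define
\[
G_x^0=\frac1\rho\sum_{s'\in\cS_x}
(\varphi(x,s')-\bar\varphi_x(0))(\varphi(x,s')-\bar\varphi_x(0))^\top,
\qquad \Sigma_t^0=\lambda I+\sum_{\tau<t}G^0_{x_\tau}.
\]
The algorithm also maintains matrices $\Sigma^1,\dots,\Sigma^n$ and a function
$h:\cS\to[0,2\alpha]$.

\paragraph{Snapshots}
A snapshot at time $t$ computes the maximum likelihood estimate
$\bar\theta_t\in\Theta$ from all transitions seen so far. It records
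$\bar p_x=p_x^{\bar\theta_t}$, $\bar G_x=G_x(\bar\theta_t)$, and the following
functions of $x$, where $i\in[n]$:
\begin{gather*}
u^0(x)=m\,\tr((\Sigma_t^0)^{-1}G_x^0),\qquad
u^i(x)=m\,\tr((\Sigma^i)^{-1}\bar G_x),\qquad
w^i=\frac{\mathbf 1\{u^0,\dots,u^{i-1}<1\}}{\max\{1,u^i\}},\\
\bar u=\min\bigl\{1,\max\{1/T,u^0\}\bigr\},\qquad
u=\min\Bigl\{1,\max\bigl\{\bar u,u^1,\dots,u^n,
\tfrac\eta\alpha\Var_{\bar p_x}(h)\bigr\}\Bigr\}.
\end{gather*}
We call $u$ the uncertainty and $w^i$ the weight at level $i$. Note that
$w^{i+1}\le w^i$ and $w^iu^i\le u$.

\paragraph{Episodes and the pilot}
An episode is specified by a snapshot, a start state, a deterministic stationary
policy, and a set of exit states that does not contain the start. It follows the
policy from the start until it enters an exit state or the sum of $u(x_t)$ over
its steps reaches $1$. That sum is therefore at most $2$, and the length is at
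most $T$.

A pilot sets $\Sigma^i=\lambda I$ for $i\in[n]$ and takes a snapshot. It then runs
a sequence of adaptively specified episodes. After each one it adds
$\sum_tw^i(x_t)\bar G_{x_t}$, summed over that episode, to $\Sigma^i$ and takes a new
snapshot. The snapshot at which the pilot decides to stop is its \emph{final}
snapshot.

\paragraph{The replay}
The replay runs each episode of the pilot once more with the same specification.
A replayed step $t$ has the weights $w_t^i=w^i(x_t)$ of the stored snapshot. Let
$\theta^0$ be the estimate in the final snapshot. With all sums taken over the
replayed steps, compute for $i=1,\dots,n$
\begin{equation}\label{eq:newton}
\begin{aligned}
\widehat\Lambda_i&=\lambda I+\sum_tw_t^iG_{x_t}(\theta^{i-1}),\\
\theta^i&=\theta^{i-1}+\widehat\Lambda_i^{-1}\Bigl(\sum_tw_t^i
\bigl(\varphi(x_t,s_{t+1})-\bar\varphi_{x_t}(\theta^{i-1})\bigr)
-\lambda\theta^{i-1}\Bigr),
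\end{aligned}
\end{equation}
and return $\widehat p=p^{\theta^n}$.

\begin{lemma}\label{lem:est}
Suppose that a replay is completed within the horizon, and let $u$ be the
uncertainty in the final snapshot of its pilot. Then for every $x$,
\[
\Hel^2(\widehat p_x,p_x)\le2u(x),\qquad
|\widehat p_xv^*-p_xv^*|\le
\sqrt{\frac{50\,\omega^2}{m}\,u(x)\Var_x(v^*)}+Du(x).
\]
\end{lemma}

A confidence ellipsoid would give $\beta^2$ in place of $\omega^2$. This difference
is the source of the factor $\sqrt{\ell/d}$ in our regret bound.

\subsection{Algorithm Description of \alg}\label{sec:alg}

\paragraph{Navigation}
The learner must travel to the start state $z$ of each episode. It does so in
legs. A leg takes its own snapshot and solves
\begin{equation}\label{eq:nav}
W_z(z)=0,\qquad
W_z(s)=\min_a\bigl\{1+(1-\bar u(s,a))\,\bar p_{s,a}W_z\bigr\}\quad(s\ne z).
\end{equation}
It plays minimizing actions until it arrives at $z$ or the sum of $\bar u(x_t)$
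over the leg reaches $1$.

\paragraph{Planning an episode}
Each epoch consists of phases, and phase $j$ has a cost function $c_j\ge0$ that
stands in for the unknown gaps. Given a snapshot, the pilot solves
\begin{equation}\label{eq:plan}
W(s)=\min\Bigl\{B,\ \min_a\bigl\{c_j(s,a)+(1-u(s,a))\,\bar p_{s,a}W\bigr\}\Bigr\}.
\end{equation}
Thus $W(s)$ estimates the cost of collecting one unit of uncertainty from $s$. If
$\min_sW(s)>B/2$, the pilot \emph{stops}. Otherwise the next episode starts at a
minimizer of $W$, plays the minimizing actions in~\eqref{eq:plan}, and has exit
set $\{s:W(s)=B\}$.

\paragraph{Updating the cost}
Let $u_j$ be the uncertainty in the final snapshot of phase $j$. After the replay,
minimize $J$ over $J\in\mathbb R$ and $h\in[0,2\alpha]^{\cS}$ subject to
\begin{equation}\label{eq:lp}
J-r(x)+h(s)-\widehat p_xh+24\alpha u_j(x)\ge0\qquad\text{for all }x.
\end{equation}
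Let $(J_j,h_{j+1})$ be a solution and $\widehat\Delta_j(x)$ the resulting left-hand
side. With $\epsilon_j=2^{1-j}$, the next cost is
$c_{j+1}=\widehat\Delta_j+\epsilon_{j+1}$.

\begin{algorithm}[h]
\caption{Pilot and Replay for MNL Transitions (\alg), halted after $T$ steps}
\begin{algorithmic}
\FOR{epochs with scale $\alpha=1,2,4,\dots$}
\STATE Set $c_1\equiv1$ and $h_1\equiv0$. End the epoch once it has run $N$ pilot episodes in total.
\FOR{phases $j=1,\dots,\lceil\log_2T\rceil$}
\STATE Run a pilot with $h=h_j$, planning its episodes by~\eqref{eq:plan}, until it stops.
\STATE \textbf{Test:} if $j=1$ and the final snapshot has $\max_{z,s}W_z(s)>\alpha/11$, end the epoch.
\STATE Replay the pilot and compute $\widehat p$ by~\eqref{eq:newton}.
\STATE Compute $h_{j+1}$ and $c_{j+1}$ from~\eqref{eq:lp}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $u\ge\bar u\ge1/T$, equations~\eqref{eq:nav} and~\eqref{eq:plan} define
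monotone contractions, and their unique solutions are found by linear programming.
The likelihood is log-concave. As is customary, we treat these convex programs as
solved exactly. Their number and size are polynomial in $S,A,d,T$.

\begin{theorem}[Average-Reward]\label{thm:avg}
Consider an MDP of diameter $D$ that satisfies Assumptions~\ref{a1} and~\ref{a2}.
With probability at least $1-\delta$, \alg\ satisfies
\[
\regret(T)=O\Bigl(\iota^2\sqrt{d\ell\,\cV_T}+\iota^5\kappa^{-1/2}d^2D\Bigr)
\quad\text{and}\quad
\cV_T=O\bigl(\spn(v^*)T+\spn(v^*)^2\iota\bigr).
\]
In particular, $\regret(T)=\tO\bigl(\sqrt{d\ell\,\spn(v^*)T}+\kappa^{-1/2}d^2D\bigr)$.
\end{theorem}

In a discounted MDP it may be impossible to return to a state, so we use a simpler
algorithm. It is a single pilot with $n=1$ and $u=\min\{1,\max\{u^0,u^1\}\}$. Each
episode starts at the current state and has no exit states. Its policy comes from
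the extended value iteration of \citet{park25}, with their polytopes replaced by
the convex sets
\[
\mathcal P_x=\{q:\Hel^2(q,\bar p_x)\le\beta^2u(x)/m\}\ \text{ if }u(x)<1,
\qquad \mathcal P_x=\{\text{all distributions}\}\ \text{ if }u(x)=1.
\]
Specifically, let $H=(1-\gamma)^{-1}$ and
$\mathcal LV(s)=\max_a\{r(s,a)+\gamma\max_{q\in\mathcal P_{s,a}}qV\}$. Apply
$\mathcal L$ to the constant function $H$ a total of $\lceil H\log T\rceil$ times,
call the result $V$, and play the actions that attain $\mathcal LV$.

\begin{theorem}[Discounted-Reward]\label{thm:disc}
Under Assumptions~\ref{a1} and~\ref{a2}, with probability at least $1-\delta$, this
algorithm satisfies
\[
\regret(\pi,T)=\tO\bigl(d(1-\gamma)^{-3/2}\sqrt T+\kappa^{-1/2}d^2(1-\gamma)^{-2}\bigr).
\]
\end{theorem}

\subsection{Regret Analysis of \alg}\label{sec:analysis}

The costs $c_j$ need not be close to the gaps pointwise. We compare them up to a
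term that telescopes along trajectories. For functions $\nu,\nu'$ of $x$, write
$\nu\dom_R\nu'$ if there is a \emph{potential} $f:\cS\to[0,R]$ with
\[
\nu(x)\le\nu'(x)+p_xf-f(s)\qquad\text{for all }x.
\]
Such relations can be added or chained, in which case the subscripts add, and they
can be multiplied by positive constants. Let $\mu^*$ be a stationary state-action
distribution of a policy that plays only actions with zero gap. Then
\begin{equation}\label{eq:mu}
\mu^*\Delta=0,\qquad\text{and}\qquad \nu\dom_R\nu'\ \text{ implies }\ \mu^*\nu\le\mu^*\nu'.
\end{equation}
The next lemma moves a potential inequality from one transition law to another,
and then to the observed trajectory.

\begin{lemma}\label{lem:pot}
Let $R>0$ and $\psi(y)=y+y^2/(2R)$, which maps $[0,R]$ onto $[0,3R/2]$.
\begin{enumerate}
\item[(i)] Let $f:\cS\to[0,R]$, $y\in[0,R]$, $\nu,\nu'\ge0$, and a distribution $q$
satisfy $\nu\le\nu'+qf-y$. Then for every distribution $p$,
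\[
\nu+\frac{\Var_p(f)}{4R}\le2\nu'+18R\,\Hel^2(p,q)+p\psi(f)-\psi(y).
\]
\item[(ii)] Suppose that $f_t:\cS\to[0,R]$ and the membership of $t$ in
$\cT\subseteq[T]$ are determined before $s_{t+1}$ is drawn. With probability at
least $1-\delta'$, whenever $(f_t,y_t,\nu_t,\nu_t',q_t)$ satisfies the hypothesis
of (i) for all $t\in\cT$, we have
\begin{align*}
\sum_{t\in\cT}\Bigl(\nu_t+\frac{\Var_{x_t}(f_t)}{8R}\Bigr)
&\le\sum_{t\in\cT}\bigl(2\nu_t'+18R\,\Hel^2(p_{x_t},q_t)\bigr)\\
&\quad+\sum_{t\in\cT}\bigl(\psi(f_t(s_{t+1}))-\psi(y_t)\bigr)+32R\log\frac1{\delta'}.
\end{align*}
If $\cT$ is a union of $K$ intervals within which $y_{t+1}=f_t(s_{t+1})$, then the
last sum is at most $3RK/2$.
\end{enumerate}
\end{lemma}

Unless we say otherwise, we take $y=f(s)$ and $y_t=f_t(s_t)$. Shifting $f$ by a
constant then shows that only $\spn(f)\le R$ is needed. The following two lemmas
state what exploration costs and what it certifies.

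\begin{lemma}\label{lem:cost}
(i) Every snapshot has $W_z\le2D$ for all $z$. If navigation is called $K$ times
within the horizon, then it uses $O(D(K+md\iota))$ steps in total.
(ii) Consider either the pilot episodes of an epoch or all its episodes. If there
are $K$ of them and $\cT$ is the set of their steps, then
\[
K+\frac1B\sum_{t\in\cT}c_j(x_t)=O\Bigl(\iota+\sum_{t\in\cT}u(x_t)\Bigr),
\]
where $c_j$ and $u$ belong to the episode containing $t$.
\end{lemma}

\begin{lemma}\label{lem:cert}
(i) If the pilot of phase $j$ stops, then $Bu_j\dom_{3B}8c_j$.
(ii) The test never ends an epoch with $\alpha\ge22D$, and an epoch that passes
the test has $\alpha\ge D$.
\end{lemma}

By Lemma~\ref{lem:cert}(i), behavior of low cost has low uncertainty. By
Lemma~\ref{lem:est}, the next estimate is accurate on such behavior. This drives
an induction over the phases.

\begin{lemma}\label{lem:ind}
In an epoch with $\alpha\ge D$, every phase $j$ that begins satisfies
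\begin{align}
c_j&\dom_{10^3\alpha}7(\Delta+\epsilon_j),\label{eq:ia}\\
\Delta+\frac{\Var_x(h_j-v^*)}{6\alpha}&\dom_{10^3\alpha}26\,c_j.\label{eq:ib}
\end{align}
Moreover, the pilot of phase $j$ can stop only if $j<\log_2T$.
\end{lemma}

Relation~\eqref{eq:ib} and Lemma~\ref{lem:cost} bound the gaps paid in the episodes
of an epoch by $O(\alpha N)$. The terms $u^0,\dots,u^n$ can account for only a small
fraction of $N$ episodes. So if an epoch runs $N$ pilot episodes, the variance term
in $u$ is responsible, and this forces $\alpha N=\tO(\sqrt{d\ell\,\cV_T})$.
Appendix~\ref{app:avg} gives the details.

\section{Regret Lower Bound}

Our hard instance is a deterministic tree whose bottom actions are the arms of a
logistic bandit. An arm leads either to a long rewarding path or to an equally
long path with no reward, and both paths return to the root.

\begin{theorem}\label{thm:lb}
Let $d,A\ge2$, $SA\ge8d$, $10(\log_AS+3)\le D\le2S$, and $T\ge10^3d\ell D$. For
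every algorithm there is an MNL MDP of dimension $d$, with at most $S$ states, $A$
actions, diameter at most $D$, $L_\varphi=L_\theta=1$, and $\kappa=1/16$, on which
\[
\E[\regret(T)]=\Omega\bigl(\sqrt{d\ell DT/\log d}\bigr).
\]
\end{theorem}

For these parameters, Theorem~\ref{thm:avg} with $\delta=1/T$ matches
Theorem~\ref{thm:lb} up to powers of $\log T$ once $T\ge d^3D/\ell$.

\section{Conclusion}

The minimax regret of communicating MNL MDPs is $\sqrt{d\ell DT}$ for large $T$, up
to logarithmic factors. A variance-dependent refinement of this rate is attainable
without resets and without prior knowledge of the diameter. We do not claim that
the additive term $\kappa^{-1/2}d^2D$ is optimal, and our discounted bound is shown
to be tight only when the number of actions is unrestricted. Our algorithms also
store all past transitions, whereas \texttt{UCMNLK} updates its estimate online.

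\appendix

\section{Related Work}\label{app:related}

\paragraph{Infinite-Horizon Average-Reward Tabular MDPs}
\citet{jaksch10} introduced the diameter, and our lower bound uses a tree as theirs
does. \citet{boone24} attained the minimax tabular rate without knowing the span,
and \citet{zamir26} proved optimal variance-dependent bounds. Requiring sharp
concentration only for the optimal value function, and treating the difference
from the estimated one as a correction, is an idea of \citet{azar17}.
\citet{tarbouriech21} used optimistic shortest-path planning to reach prescribed
states and to estimate the diameter. Our navigation and our test are parametric
versions of that approach.

\paragraph{Bandits and Experimental Design}
Separating the design from the noise to save a factor $\sqrt d$ goes back to
\citet{auer02}. Without such a separation there is a polynomial loss in $d$, both
in estimation \citep{lattimore23} and in regret \citep{jin26}. \citet{jun21} proved
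a fixed-design logistic confidence bound by bounding the largest logit error in
terms of itself. Our Newton chain unrolls that argument over nested weights, so
that it applies to a design produced by a Markov chain with no forced burn-in.
Storing exploratory policies and running them again appears in \citet{zanette21}
and \citet{wagenmaker22}, where contexts or episodes are independent by assumption.
Down-weighting uncertain samples follows \citet{he22}, and the determinant argument
follows \citet{abbasi11}. Lemma~\ref{lem:ind} is modeled on the comparison of
estimated and true regret by \citet{agarwal14}. The bandit in Theorem~\ref{thm:lb}
is a logistic form of the multi-task construction of \citet{audibert14}.

\paragraph{Reinforcement Learning with Non-Linear Transition Models}
The closest work is \citet{park25}, from which we take the setting and the planning
scheme of Theorem~\ref{thm:disc}. The episodic bound of \citet{boudart26} is
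variance-dependent, is linear in $d$, and requires a non-concave maximization. Our
Hellinger analysis of maximum likelihood is classical \citep{zhang06}.
\citet{wang25} used it to obtain variance-dependent bounds in episodic model-based RL.

\section{Proofs for Section~\ref{sec:est}}

\subsection{Concentration Tools and Properties of the Model}\label{app:tools}

We use two standard inequalities. First, if $Y_t$ are martingale differences with
$Y_t\le1/z$ for a fixed $z>0$, then with probability at least $1-\delta'$,
\begin{equation}\label{eq:freedman}
\sum_{t\le k}Y_t\le z\sum_{t\le k}\E[Y_t^2\mid\text{past}]
+\frac{\log(1/\delta')}{z}\qquad\text{for all }k
\end{equation}
\citep{freedman75}. Second, if $Y_k$ are independent centered symmetric $d\times d$
matrices with $\|Y_k\|_2\le R$ and $\|\sum_k\E Y_k^2\|_2\le\sigma^2$, then
\citep[Theorem 1.4]{tropp12}
\begin{equation}\label{eq:tropp}
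\mathbb P\Bigl(\Bigl\|\sum_kY_k\Bigr\|_2\ge\tau\Bigr)
\le2d\exp\Bigl(-\frac{\tau^2}{2\sigma^2+2R\tau/3}\Bigr).
\end{equation}
In phase $1$ we have $W\le T$, so an epoch with $\alpha\ge T$ takes at least one
step. Hence there are $O(T)$ epochs, each with at most $T$ phases and $n\le2d$
levels. The proofs invoke $O(dT^2)$ concentration statements in all. We give each
one failure probability $\delta'=\delta/(CdT^2)$ for a suitable absolute $C$, so
that $\log(1/\delta')=O(\iota)$. The good event is the event that none of them
fails. Constants in $O(\cdot)$ do not depend on $c_0$, except in the final regret
bounds.

Let $\osc_x(v)=\max_{s',s''\in\cS_x}(\varphi(x,s')-\varphi(x,s''))^\top v$. For all
$\theta,v\in\mathbb R^d$, the ratio $p_x^{\theta+v}/p_x^\theta$ lies between
$e^{-\osc_x(v)}$ and $e^{\osc_x(v)}$. Since $\Var_q(f)=\min_yq(f-y)^2$, the variance
of any function changes by at most the same factors. In particular,
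\begin{equation}\label{eq:sc}
e^{-\osc_x(v)}G_x(\theta)\preceq G_x(\theta+v)\preceq e^{\osc_x(v)}G_x(\theta).
\end{equation}
The vector $\bar\varphi_x(0)$ is the unweighted mean of the features, and it
minimizes the unweighted sum of squared deviations in every direction. As
$p_x^\theta\ge1/\rho$ on $\cS_x$, we get for $\theta\in\Theta$
\begin{equation}\label{eq:g0}
G_x^0\preceq G_x(\theta),\qquad \tr\,G_x(\theta)\le L_\varphi^2,\qquad
\osc_x(v)^2\le2\rho\|v\|_{G_x^0}^2.
\end{equation}
Let $\Bh_x(\theta)=-\log\sum_{s'}\sqrt{p_x^\theta(s')p_x(s')}$, and let $\Phi$ be the
logarithm of the denominator of $p_x^\theta$. Then $\nabla^2\Phi=G_x$ and
$\Bh_x(\theta)=\frac12\Phi(\theta)+\frac12\Phi(\theta^*)-\Phi(\frac{\theta+\theta^*}2)$.
Taylor's theorem gives a point $\vartheta$ between $\theta$ and $\theta^*$ with
\begin{equation}\label{eq:bh}
\Hel^2(p_x^\theta,p_x)\le2\Bh_x(\theta)
=\tfrac14\|\theta-\theta^*\|_{G_x(\vartheta)}^2
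\le\tfrac1{16}\osc_x(\theta-\theta^*)^2.
\end{equation}
We also use $\|v\|_G^2\le\|v\|_\Sigma^2\,\tr(\Sigma^{-1}G)$ for $G\succeq0$ and
$\Sigma\succ0$.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta'$, every snapshot taken at a time $t\le T+1$
satisfies $\|\bar\theta_t-\theta^*\|_{\Sigma^1}\le\beta$. Moreover, if $u^0(x)<1$ in
that snapshot, then $\osc_x(\bar\theta_{t'}-\theta^*)\le\sqrt{u^0(x)}/500$ for all
$t\le t'\le T+1$.
\end{lemma}

\begin{proof}
Take a $1/(TL_\varphi)$-net $\mathcal N\subseteq\Theta$ of size at most
$(1+2TL_\theta L_\varphi)^d$. For fixed $\theta$, the product over $\tau<t$ of
$e^{\Bh_{x_\tau}(\theta)}\sqrt{p^\theta_{x_\tau}(s_{\tau+1})/p_{x_\tau}(s_{\tau+1})}$
is a nonnegative martingale with mean one. By Ville's inequality, with probability
at least $1-\delta'$,
\[
\sum_{\tau<t}\Bh_{x_\tau}(\theta)\le\frac12\sum_{\tau<t}
\log\frac{p_{x_\tau}(s_{\tau+1})}{p^\theta_{x_\tau}(s_{\tau+1})}
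+\log\frac{|\mathcal N|}{\delta'}\qquad\text{for all $t$ and all }\theta\in\mathcal N.
\]
Both $\Bh_x(\theta)$ and $\frac12\log p_x^\theta(s')$ are $L_\varphi$-Lipschitz, so
this extends to $\Theta$ at an additive cost of $2$. At $\bar\theta_t$ the sum on
the right is nonpositive. For large $c_0$, therefore,
\[
4+9\sum_{\tau<t}\Bh_{x_\tau}(\bar\theta_t)\le\beta^2.
\]
By \eqref{eq:g0} and \eqref{eq:bh}, this gives
$\|\bar\theta_{t'}-\theta^*\|_{\Sigma^0_t}\le
\|\bar\theta_{t'}-\theta^*\|_{\Sigma^0_{t'}}\le\beta$. Hence
$\osc_x(\bar\theta_{t'}-\theta^*)^2\le2\rho\beta^2u^0(x)/m=2u^0(x)/c_0$, which is
the second claim. A step $\tau$ contributes to $\Sigma^1$ only if $u^0(x_\tau)<1$ in
its own snapshot. By the second claim, \eqref{eq:sc}, and \eqref{eq:bh}, it
contributes at most $8e^{2/500}\Bh_{x_\tau}(\bar\theta_t)\le9\Bh_{x_\tau}(\bar\theta_t)$
to $\|\bar\theta_t-\theta^*\|_{\Sigma^1}^2$. The regularizer contributes at most $4$.
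\end{proof}

We record two consequences. Put $q_x=\bar p_x$ if $u(x)<1$, and $q_x=p_x$ otherwise.
Then
\begin{equation}\label{eq:q}
(1-u(x))\bar p_x=(1-u(x))q_x,\qquad \Hel^2(q_x,p_x)\le u(x)/40.
\end{equation}
The same holds with $\bar u$ in place of $u$ throughout. Next,
\begin{equation}\label{eq:usplit}
u\le\frac1T+\min\{1,u^0\}+\sum_{i=1}^nw^iu^i+\frac{2\eta}{\alpha}\Var_x(h).
\end{equation}
Indeed, if some $u^i(x)\ge1$, then the least such $i\ge0$ contributes $1$ to the
right-hand side. Otherwise all weights equal $1$ and
$\Var_{\bar p_x}(h)\le2\Var_x(h)$.

\begin{lemma}\label{lem:sums}
The sum of $\min\{1,u^0(x_t)\}$ over all pilot episodes is $O(md\iota)$, and so is
its sum over all navigation legs. For each $i\in[n]$, the sum of
$w^i(x_t)u^i(x_t)$ over the episodes of one pilot is $O(md\iota)$.
\end{lemma}

\begin{proof}
Consider one episode or leg. Let $X$ be its sum of $G^0_{x_t}$, or of
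$w^i(x_t)\bar G_{x_t}$ for the last claim. Let $\Sigma$ be $\lambda I$ plus the
corresponding matrices of the earlier members of the family. The matrix in the
snapshot is at least $\Sigma$, and the contribution of the episode or leg is at most
$2\le m$. The contribution is therefore at most
\[
m\min\{1,\tr(\Sigma^{-1}X)\}\le2m\log(1+\tr(\Sigma^{-1}X))
\le2m\log\frac{\det(\Sigma+X)}{\det\Sigma}.
\]
These terms telescope to at most $2md\log(1+TL_\theta^2L_\varphi^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}: Accuracy of the Replay Estimator}

Fix a phase and write $G_x^*=G_x(\theta^*)$. For the analysis, an episode cut off by
the horizon is completed with fictitious transitions, and so is an unfinished replay.

\paragraph{Step 1: the pilot predicts the information in the replay.}
Fix a level $i$. Let $\Sigma_k$ be the matrix $\Sigma^i$ before the $k$th pilot
episode and $X_k$ its increment, with $X_k=0$ if the episode does not start within
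the horizon. Let $\bar X_k$ be the conditional mean of $X_k$ when the episode
starts. It depends only on the specification of the episode. Since
$\tr(\Sigma_k^{-1}X_k)=\frac1m\sum_tw^i(x_t)u^i(x_t)\le2/m$, we have
$X_k\preceq(2/m)\Sigma_k$.

Put $\Sigma=\lambda I+\sum_kX_k$ and $\bar\Sigma=\lambda I+\sum_k\bar X_k$. Their
eigenvalues lie in $[\lambda,\lambda Q]$, where $Q=1+T^2L_\theta^2L_\varphi^2$. For a
unit vector $v$ and a number $b\in\{\lambda,2\lambda,4\lambda,\dots\}$ with
$b\le2\lambda Q$, let
\[
Y_k=v^\top X_kv\cdot\mathbf 1\{v^\top\Sigma_kv\le b\}\in[0,2b/m],
\]
and let $\bar Y_k$ be its conditional mean. Its conditional variance is at most
$2b\bar Y_k/m$. Apply \eqref{eq:freedman} with $z=m/(20b)$ and both signs, and take
a union bound over $b$ and a $1/(1000Q)$-net of the unit sphere. The logarithmic
term is $O(d\iota)\le\beta^2$, so
\[
\Bigl|\sum_k(Y_k-\bar Y_k)\Bigr|\le\frac1{10}\sum_k\bar Y_k+\frac{20b\beta^2}{m}.
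\]
Choose $b\in[v^\top\Sigma v,2v^\top\Sigma v]$, which makes every indicator equal to
$1$. Moving from a net point to a nearby unit vector changes each quadratic form
by at most $\lambda/500$. So for every unit $v$,
\[
|v^\top(\Sigma-\bar\Sigma)v|\le0.1\,v^\top\bar\Sigma v+0.001\,v^\top\Sigma v+0.005\lambda,
\qquad\text{whence}\qquad \tfrac45\bar\Sigma\preceq\Sigma\preceq\tfrac65\bar\Sigma.
\]

Now condition on a history up to the end of the pilot for which this comparison
and Lemma~\ref{lem:mle} hold. Each replayed episode starts at a prescribed state
and follows prescribed rules. By the strong Markov property, these episodes are
independent, and the $k$th has the conditional law of the $k$th pilot episode. Define
\[
\Lambda_i=\lambda I+\E\sum_tw_t^iG^*_{x_t},\qquad
\xi_i=\sum_tw_t^i\bigl(\varphi(x_t,s_{t+1})-\bar\varphi_{x_t}(\theta^*)\bigr),
\]
with sums over the replay. The matrices $\Lambda_i$ are now deterministic, and
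$\Lambda_{i+1}\preceq\Lambda_i$ because the weights are nested. Whenever
$u^0(x)<1$, the matrices $\bar G_x$ and $G_x^*$ agree up to a factor $e^{1/500}$, so
the same is true of $\bar\Sigma$ and $\Lambda_i$. Consequently $\Lambda_i$ is at most
twice the final matrix $\Sigma^i$. Also, for every snapshot of the pilot, including
the final one, and every $x$ with $u^0(x)<1$,
\begin{equation}\label{eq:lev}
\tr(\Lambda_i^{-1}G_x^*)\le\frac{2u^i(x)}m,\qquad
\osc_x(v)\le\frac{\sqrt{u^i(x)}}{500\beta}\|v\|_{\Lambda_i}\quad\text{for all }v.
\end{equation}
The second bound follows from the first and \eqref{eq:g0}.

\paragraph{Step 2: concentration in the replay.}
By \eqref{eq:lev}, one episode contributes a positive semidefinite matrix of trace
at most $4/m$ to $\Lambda_i^{-1/2}(\sum_tw_t^iG^*_{x_t})\Lambda_i^{-1/2}$. The means of
these matrices sum to at most $I$. Inequality~\eqref{eq:tropp} with
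$R=\sigma^2=4/m$ and $\tau=\omega/\sqrt m\le\omega/(1000\beta)$ shows that, with
probability at least $1-\delta'$,
\begin{equation}\label{eq:hess}
(1-\tau)\Lambda_i\preceq\lambda I+\sum_tw_t^iG^*_{x_t}\preceq(1+\tau)\Lambda_i.
\end{equation}
Fix $v$ with $\|v\|_{\Lambda_i}=1$. Then $v^\top\xi_i$ is a sum of martingale
differences. They are bounded by $1/\beta$, by \eqref{eq:lev} and $w^iu^i\le1$. On the
event~\eqref{eq:hess}, their conditional variances sum to at most $2$. For
$0<y\le\beta$, inequality~\eqref{eq:freedman} with $z=y/4$ gives
\[
\mathbb P\bigl(v^\top\xi_i>y\text{ and \eqref{eq:hess} holds}\bigr)\le e^{-y^2/8}.
\]
Let $\mathcal G$ consist of the vectors $\varphi(x,s')-\varphi(x,s'')$ for
$s',s''\in\cS_x$, and the covariances $g_x=\mathrm{Cov}_{p_x}(\varphi(x,\cdot),v^*)$.
This set is deterministic and has at most $2S^3A$ elements. With probability at
least $1-O(\delta')$,
\begin{equation}\label{eq:noise}
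\|\xi_i\|_{\Lambda_i^{-1}}\le\beta,\qquad
|g^\top\Lambda_i^{-1}\xi_i|\le\omega\|g\|_{\Lambda_i^{-1}}\quad\text{for all }g\in\mathcal G.
\end{equation}
For the first bound, take $y=\beta/2$ and a $\frac12$-net of size $5^d$. If $\ell=d$,
the first bound implies the second. Otherwise take $y=\omega$ and a union bound over
$\pm\mathcal G$.

\paragraph{Step 3: each Newton step halves the bias.}
Let $e_i=\theta^i-\theta^*$ and $b_i=2^{-i}\beta+4\omega\le5\beta$. We prove by
induction on $i\in[n]$ that
\begin{equation}\label{eq:claim}
\|e_i\|_{\Lambda_i}\le2\beta,\qquad
|g^\top e_i|\le b_i\|g\|_{\Lambda_i^{-1}}\quad\text{for all }g\in\mathcal G.
\end{equation}
At the start of step $i$ we have
\[
\|e_{i-1}\|_{\Lambda_i}\le2\beta,\qquad
\osc_{x_t}(e_{i-1})\le\zeta:=\frac{b_{i-1}}{500\beta}\le\frac1{100}
\quad\text{whenever }w_t^i>0.
\]
For $i=1$ this is Lemma~\ref{lem:mle} together with $\Lambda_1\preceq2\Sigma^1$. For
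$i>1$ it follows from \eqref{eq:claim} at level $i-1$. Indeed, $w_t^i>0$ forces
$u^0(x_t),u^{i-1}(x_t)<1$, so by \eqref{eq:lev} each feature difference at $x_t$ has
$\Lambda_{i-1}^{-1}$-norm at most $1/(500\beta)$.

Let $\widetilde\Lambda_i=\lambda I+\sum_tw_t^i\int_0^1G_{x_t}(\theta^*+ye_{i-1})\,dy$.
By \eqref{eq:sc}, \eqref{eq:hess}, and $\tau\le\zeta/8$, both $\widehat\Lambda_i$ and
$\widetilde\Lambda_i$ lie between $(1-2\zeta)\Lambda_i$ and $(1+2\zeta)\Lambda_i$.
Since $G_x$ is the Jacobian of $\bar\varphi_x$, the vector in parentheses
in~\eqref{eq:newton} equals $\xi_i-\widetilde\Lambda_ie_{i-1}-\lambda\theta^*$. Hence
\[
e_i-\Lambda_i^{-1}\xi_i=\widehat\Lambda_i^{-1}\Bigl(
(\widehat\Lambda_i-\widetilde\Lambda_i)e_{i-1}
+(\Lambda_i-\widehat\Lambda_i)\Lambda_i^{-1}\xi_i-\lambda\theta^*\Bigr).
\]
Using $\|\lambda\theta^*\|_{\Lambda_i^{-1}}\le1$, we obtain
\[
\|e_i-\Lambda_i^{-1}\xi_i\|_{\Lambda_i}
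\le\frac{4\zeta\cdot2\beta+2\zeta\beta+1}{1-2\zeta}\le\frac{b_{i-1}}{40}+2.
\]
With \eqref{eq:noise} this proves \eqref{eq:claim}, because
$\beta+b_{i-1}/40+2\le2\beta$ and $\omega+b_{i-1}/40+2\le b_{i-1}/2+2\omega=b_i$.
Our choice of $n$ gives $b_n\le5\omega$.

\paragraph{Step 4: from parameters to transitions.}
Both claims of the lemma are trivial when $u(x)=1$. If $u(x)<1$, then
\eqref{eq:lev} and \eqref{eq:claim} give $\osc_x(e_n)^2\le u(x)$, and \eqref{eq:bh}
gives the Hellinger bound. Let $Y=\varphi(x,\cdot)^\top e_n$. The function
$y\mapsto p_x^{\theta^*+ye_n}v^*$ has derivative $g_x^\top e_n$ at $0$. Its second
derivative is $\E[(v^*-\E v^*)(Y-\E Y)^2]$, with expectations under
$p_x^{\theta^*+ye_n}$, and this is at most $Du(x)$ in absolute value. By the
Cauchy--Schwarz inequality and \eqref{eq:lev},
\[
\|g_x\|_{\Lambda_n^{-1}}^2\le\Var_x(v^*)\,\tr(\Lambda_n^{-1}G_x^*)
\le2u(x)\Var_x(v^*)/m.
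\]
Taylor's theorem and $|g_x^\top e_n|\le5\omega\|g_x\|_{\Lambda_n^{-1}}$ finish the
proof.\qed

\section{Proof of Theorem~\ref{thm:avg}: The Average-Reward Setting}\label{app:avg}

We first bound $\cV_T$, assuming $R=\spn(v^*)>0$ since otherwise $\cV_T=0$. The
function $f=R-v^*$ takes values in $[0,R]$ and satisfies
\begin{equation}\label{eq:crude}
\Delta(x)\le1+p_xf-f(s).
\end{equation}
Lemma~\ref{lem:pot}(ii) with $\cT=[T]$ and $q_t=p_{x_t}$ gives
$\cV_T=O(RT+R^2\iota)$. For the regret bound we may assume $D\le T$, since the regret
never exceeds $T$.

\paragraph{Episodes of an epoch.}
An epoch has at most $2N$ episodes, each with total uncertainty at most $2$. By
Lemma~\ref{lem:cost}(ii), their total cost is $O(\alpha N)$. Suppose that
$\alpha\ge D$. The potential in~\eqref{eq:ib} is determined when phase $j$ begins,
and we take it to be zero on histories where the relation fails. So
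Lemma~\ref{lem:pot}(ii) applies with $q_t=p_{x_t}$ and $R=10^3\alpha$. Summing over
the episodes of the epoch,
\begin{equation}\label{eq:epoch}
\sum_t\Bigl(\Delta(x_t)+\frac{\Var_{x_t}(h_j-v^*)}{6\alpha}\Bigr)=O(\alpha N).
\end{equation}

\paragraph{The scales that are reached.}
Suppose that an epoch with $\alpha\ge22D$ ends before the horizon. By
Lemmas~\ref{lem:cert}(ii) and~\ref{lem:ind}, it neither fails the test nor exhausts
its phases. It therefore runs $N$ pilot episodes. Combine Lemma~\ref{lem:cost}(ii),
\eqref{eq:usplit}, and Lemma~\ref{lem:sums}, noting that there are $O(\iota)$ phases
and $O(\iota)$ levels. With the sum taken over the pilot episodes,
\[
N=O\Bigl(md\iota^3+\frac\eta\alpha\sum_t\Var_{x_t}(h_j)\Bigr)
=O\Bigl(md\iota^3+\eta\alpha N+\frac\eta\alpha\cV_T\Bigr)
=O\Bigl(\frac N{c_0}+\frac\eta\alpha\cV_T\Bigr).
\]
The second step uses $\Var_x(h_j)\le2\Var_x(h_j-v^*)+2\Var_x(v^*)$
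and~\eqref{eq:epoch}. For large $c_0$, we conclude that
$N=O(\omega^2\cV_T/(m\alpha^2))$, or equivalently
$\alpha N=O(\omega\sqrt{N\cV_T/m})$. The scales double, so
\begin{equation}\label{eq:scales}
\sum_{\text{epochs}}\alpha N=O\bigl(DN+\omega\sqrt{N\cV_T/m}\bigr).
\end{equation}
Since $\cV_T\le D^2T\le T^3$ and $\omega^2\le m$, there are $O(\iota)$ epochs.

\paragraph{The remaining steps.}
Let $\cT_0$ consist of all navigation steps and all episode steps in epochs with
$\alpha<D$. By Lemma~\ref{lem:cert}(ii), such epochs run only the pilot of phase $1$.
There $c_1\equiv1$, so their episodes have total length $O(DN)$. Navigation is
called $O(N\iota)$ times, so Lemma~\ref{lem:cost}(i) gives $|\cT_0|=O(DN\iota)$. The
set $\cT_0$ is a union of $O(N\iota)$ intervals. By \eqref{eq:crude} and
Lemma~\ref{lem:pot}(ii) with $R=D$,
\begin{equation}\label{eq:rest}
\sum_{t\in\cT_0}\Delta(x_t)=O(DN\iota).
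\end{equation}

\paragraph{Completing the regret bound.}
By the definition of $\Delta$,
\[
\regret(T)\le\sum_{t=1}^T\Delta(x_t)+D+\sum_{t=1}^T\bigl(p_{x_t}v^*-v^*(s_{t+1})\bigr).
\]
Apply \eqref{eq:freedman} with $z=2^{-i}/D$ for each $0\le i\le\lceil\log_2T\rceil$
and take the best $i$. This bounds the last sum by $O(\sqrt{\cV_T\iota}+D\iota)$.
Together with \eqref{eq:epoch}--\eqref{eq:rest}, we get
$\regret(T)=O(\omega\sqrt{N\cV_T/m}+DN\iota)$. Now regard $c_0$ as a fixed constant.
Then $\omega^2N/m=O(d\ell\iota^4)$ and $N=O(\rho d^2\iota^4)$, which proves the
theorem.\qed

\section{Proof of Theorem~\ref{thm:disc}: The Discounted-Reward Setting}

The proofs of Lemmas~\ref{lem:mle} and~\ref{lem:sums} apply without change, and
$u\le\min\{1,u^0\}+w^1u^1$. With $U=md\iota$, we thus have
$\sum_{t\le T}u(x_t)=O(U)$, and there are $O(U)$ episodes. If $u(x)<1$, then
\eqref{eq:bh}, \eqref{eq:sc}, and Lemma~\ref{lem:mle} give
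\[
\Hel^2(\bar p_x,p_x)\le\|\bar\theta_t-\theta^*\|_{\bar G_x}^2\le\beta^2u^1(x)/m.
\]
Hence $p_x\in\mathcal P_x$ for all $x$. The operator $\mathcal L$ is a monotone
$\gamma$-contraction that dominates the true Bellman operator, and it maps the
constant $H$ into $[H-1,H]$. So each episode has $V^*\le V\le H$ and
$V\le\mathcal LV+1/T$. At time $t$ there is consequently a $q_t\in\mathcal P_{x_t}$ with
\begin{equation}\label{eq:dbell}
V(s_t)\le r(x_t)+\gamma q_tV+1/T.
\end{equation}
We always have $\Hel^2(q_t,p_{x_t})\le2u(x_t)$. When $u(x_t)<1$, the triangle
inequality gives the stronger bound $4\beta^2u(x_t)/m$.

Inequality~\eqref{eq:dbell} implies $0\le2+q_tV-V(s_t)$. Lemma~\ref{lem:pot}(ii) with
$R=H$ then yields $\sum_t\Var_{x_t}(V)=O(HT+H^2U)$. Let $E_t=|q_tV-p_{x_t}V|$. Bound
$E_t$ by $H$ when $u(x_t)=1$, and by inequality~\eqref{eq:hel} below otherwise. The
Cauchy--Schwarz inequality and $\beta^2d\iota\le U$ give
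\[
\sum_tE_t=O\Bigl(\sqrt{\beta^2d\iota\,(HT+H^2U)}+HU\Bigr)
=O\bigl(\beta\sqrt{d\iota HT}+HU\bigr).
\]
Finally, put $Z_t=V(s_t)-V_t^\pi(s_t)$ and $f_t(s')=\gamma(V(s')-V_{t+1}^\pi(s'))$,
where $V_{t+1}^\pi(s')$ refers to the current history extended by $s'$. Both lie in
$[0,H]$. Subtracting $V_t^\pi(s_t)=r(x_t)+\gamma p_{x_t}V_{t+1}^\pi$
from~\eqref{eq:dbell} shows that
\[
(1-\gamma)Z_t\le E_t+1/T+p_{x_t}f_t-\gamma Z_t.
\]
Within an episode, $\gamma Z_{t+1}=f_t(s_{t+1})$. Apply Lemma~\ref{lem:pot}(ii) with
$y_t=\gamma Z_t$ and the true transition law. It gives
$(1-\gamma)\sum_tZ_t=O(\beta\sqrt{d\iota HT}+HU)$. Since
$\regret(\pi,T)\le\sum_tZ_t$, the theorem follows.\qed

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:pot}: Transferring Potentials}

Write $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ and sum against $f-pf$. With
$\sigma^2=\Var_p(f)$ and $\Hel=\Hel(p,q)$, the Cauchy--Schwarz inequality gives
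\begin{equation}\label{eq:hel}
|qf-pf|\le2\sigma\Hel+R\,\Hel^2.
\end{equation}
Thus $pf-y\ge\nu-(\nu'+2\sigma\Hel+R\,\Hel^2)$. We have
$p\psi(f)=\psi(pf)+\sigma^2/(2R)$, and $1\le\psi'\le2$ on $[0,R]$. By the mean value
theorem,
\[
p\psi(f)-\psi(y)\ge\nu-2\nu'-4\sigma\Hel-2R\,\Hel^2+\frac{\sigma^2}{2R}.
\]
Part (i) follows from $4\sigma\Hel\le\sigma^2/(4R)+16R\,\Hel^2$.

For (ii), the martingale differences $p_{x_t}\psi(f_t)-\psi(f_t(s_{t+1}))$, $t\in\cT$,
are at most $3R/2$ and have conditional variance at most $4\Var_{x_t}(f_t)$. By
\eqref{eq:freedman} with $z=1/(32R)$, their sum is at most
$\sum_{t\in\cT}\Var_{x_t}(f_t)/(8R)+32R\log(1/\delta')$. Add this to the sum of
(i) over $\cT$ with $p=p_{x_t}$. The last claim is a telescoping sum.\qed

\subsection{Proof of Lemma~\ref{lem:cost}: The Cost of Navigation and of Episodes}

(i) Take $q$ from \eqref{eq:q} for $\bar u$. Let $\tau_z(s)\in[0,D]$ be the least
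expected time to reach $z$ from $s$, and let $f=D-\tau_z$. Each $s\ne z$ has an action
with $1=p_xf-f(s)$. Apply Lemma~\ref{lem:pot}(i) with $R=D$ to pass from $p_x$ to
$q_x$. The function $F=2D-\psi(f)$ takes values in $[D/2,2D]$ and satisfies
$1\le\frac{18}{40}D\bar u(x)+F(s)-q_xF$. Hence
\[
1+(1-\bar u(x))q_xF\le1+q_xF-D\bar u(x)/2\le F(s).
\]
Also $F(z)\ge0$. So $F$ is a supersolution of the monotone
contraction~\eqref{eq:nav}, and $W_z\le F\le2D$.

At each navigation step, \eqref{eq:nav} now gives
$1\le2D\bar u(x_t)+W_z(s_t)-q_{x_t}W_z$. By Lemma~\ref{lem:sums}, the sum of
$\bar u(x_t)$ over all legs is $O(md\iota)$. Every leg other than the last one of a
call contributes at least $1$ to this sum, so there are $O(K+md\iota)$ legs.
Lemma~\ref{lem:pot}(ii) with $R=2D$ and $f_t=\max\{0,2D-W_z\}$ proves the claim.

(ii) Take $q$ from \eqref{eq:q} for $u$. An episode acts only at states with
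$W(s_t)<B$. There \eqref{eq:plan} gives $c_j(x_t)\le Bu(x_t)+W(s_t)-q_{x_t}W$. Apply
Lemma~\ref{lem:pot}(ii) with $R=B$ and $f_t=B-W$. At the start of an episode,
$\psi(f_t)\ge B/2$. At its end, $\psi(f_t)=0$ if it entered an exit state, and
$\psi(f_t)\le3B/2$ in any case. At most $1+\sum_{t\in\cT}u(x_t)$ episodes do not end at
an exit state, where the $1$ accounts for the horizon. Therefore
\[
\sum_{t\in\cT}c_j(x_t)\le3B\sum_{t\in\cT}u(x_t)
+\frac{3B}2\Bigl(1+\sum_{t\in\cT}u(x_t)\Bigr)-\frac{BK}2+O(B\iota),
\]
which is the claim.\qed

\subsection{Proof of Lemma~\ref{lem:cert}: The Certificate and the Test}

(i) When the pilot stops, $f=W-B/2$ takes values in $[0,B/2]$. For every $x$,
\eqref{eq:plan} and \eqref{eq:q} give $W(s)\le c_j(x)+q_xW-Bu_j(x)/2$.
Lemma~\ref{lem:pot}(i) with $R=B/2$ yields
\[
\tfrac12Bu_j\dom_{3B/4}2c_j+\tfrac9{40}Bu_j.
\]
Move the last term to the left, note that $\frac12-\frac9{40}\ge\frac14$, and multiply by $4$.

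(ii) The first claim holds because $W_z\le2D$. Suppose that the test is passed,
and put $R=\alpha/11$. Fix $z$, and let $x$ range over the minimizing pairs
in~\eqref{eq:nav} with $s\ne z$. With $q$ taken for $\bar u$, we have
$1\le R\bar u(x)+W_z(s)-q_xW_z$. Lemma~\ref{lem:pot}(i) and $\bar u\le u_1$ give
$1\le3Ru_1(x)+p_xF-F(s)$ for some $F$ with $\spn(F)\le3R/2$. Adding $3R/B$ times the
relation in (i), we find $F'$ with $\spn(F')\le10.5R$ and
\[
1-24R/B\le p_xF'-F'(s).
\]
By optional stopping, this policy reaches $z$ from any state in expected time at
most $10.5R/(1-24R/B)\le11R$. Hence $D\le\alpha$.\qed

\subsection{Proof of Lemma~\ref{lem:ind}: Costs and Gaps Are Comparable}

Put $f_j=h_j-v^*$. Since $0\le v^*\le D\le\alpha$, we have $\spn(f_j)\le3\alpha$. For
$j=1$, relation~\eqref{eq:ia} holds because $c_1=\epsilon_1=1$.
Relation~\eqref{eq:ib} follows from $\Delta(x)\le1+p_xf_1-f_1(s)$ and
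Lemma~\ref{lem:pot}(i) with $R=\alpha$. Now suppose that both relations hold for
$j$ and that the pilot of phase $j$ stops.

\paragraph{Step 1: the estimation error is a small fraction of the gap.}
Chain Lemma~\ref{lem:cert}(i) with \eqref{eq:ia}, and chain \eqref{eq:ib} with
\eqref{eq:ia}. Since $B=10^5\alpha$ and $\eta\alpha\le10^{-6}$, we obtain
\begin{equation}\label{eq:small}
\alpha u_j\dom_{3.1\alpha}5.6\cdot10^{-4}(\Delta+\epsilon_j),\qquad
\eta\Var_x(f_j)\dom_{0.2\alpha}1.1\cdot10^{-3}(\Delta+\epsilon_j).
\end{equation}
By \eqref{eq:mu} and $u_j\ge1/T$, the first relation gives $\epsilon_j\ge10^3/T$.
This proves $j<\log_2T$. For $Z=\alpha u_j+\eta\Var_x(f_j)$, adding the two relations gives
\begin{equation}\label{eq:Z}
Z\dom_{4\alpha}(\Delta+\epsilon_j)/500.
\end{equation}
Next, $\eta\Var_x(h_j)\le2\alpha u_j(x)$ for every $x$. If $u_j(x)=1$, this holds
because $\Var_x(h_j)\le\alpha^2$. Otherwise it follows from the definition of $u$ and
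$\Var_x(h_j)\le2\Var_{\bar p_x}(h_j)$. Suppose from now on that phase $j+1$ begins.
Since $50\omega^2/m\le4\eta\alpha$, Lemma~\ref{lem:est} and the AM--GM inequality give
\begin{equation}\label{eq:err}
|\widehat p_xv^*-p_xv^*|\le\eta\Var_x(v^*)+2\alpha u_j(x)
\le2\eta\Var_x(f_j)+6\alpha u_j(x)\le6Z(x).
\end{equation}

\paragraph{Step 2: the linear program has value at most $J^*+\epsilon_j$.}
By \eqref{eq:small}, $2\eta\Var_x(f_j)\dom_{\alpha/2}(\Delta+\epsilon_j)/2$. Use
Lemma~\ref{lem:pot}(i) with $R=\alpha/2$ to pass from $p_x$ to $\widehat p_x$,
recalling that $\Hel^2(\widehat p_x,p_x)\le2u_j(x)$. We get $F:\cS\to[0,\alpha]$ with
\[
2\eta\Var_x(f_j)\le\Delta(x)+\epsilon_j+18\alpha u_j(x)+\widehat p_xF-F(s).
\]
The function $h=v^*+\alpha-F$ takes values in $[0,2\alpha]$. At $(J^*+\epsilon_j,h)$,
the left-hand side of~\eqref{eq:lp} equals
\[
\Delta(x)+\epsilon_j-(\widehat p_xv^*-p_xv^*)+\widehat p_xF-F(s)+24\alpha u_j(x).
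\]
This is nonnegative by the previous display and~\eqref{eq:err}. Hence
$\chi:=J^*+\epsilon_j-J_j\ge0$.

\paragraph{Step 3: the two relations for $j+1$.}
The definitions give the identity
\begin{equation}\label{eq:id}
\widehat\Delta_j(x)+\chi=\Delta(x)+\epsilon_j+24\alpha u_j(x)
-(\widehat p_xv^*-p_xv^*)+f_{j+1}(s)-\widehat p_xf_{j+1}.
\end{equation}
We apply Lemma~\ref{lem:pot}(i) twice with $R=3\alpha$, now passing from
$\widehat p_x$ to $p_x$. In both cases the Hellinger term is at most
$108\alpha u_j\le108Z$.

First, by \eqref{eq:err}, the right-hand side of \eqref{eq:id} is at most
$\Delta+\epsilon_j+30Z+f_{j+1}(s)-\widehat p_xf_{j+1}$. The lemma applied to
$-f_{j+1}$, followed by \eqref{eq:Z}, gives
\[
\widehat\Delta_j+\chi\dom_{4.5\alpha}2(\Delta+\epsilon_j)+168Z
\dom_{672\alpha}3(\Delta+\epsilon_j).
\]
As $\chi\ge0$ and $\epsilon_j=2\epsilon_{j+1}$, this proves \eqref{eq:ia} for $j+1$. By
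\eqref{eq:mu} and $\widehat\Delta_j\ge0$, it also gives $\chi\le3\epsilon_j$.

Second, \eqref{eq:id} implies
$\Delta\le\widehat\Delta_j+3\epsilon_j+6Z+\widehat p_xf_{j+1}-f_{j+1}(s)$. The lemma
applied to $f_{j+1}$, followed by \eqref{eq:Z}, gives
\[
\Delta+\frac{\Var_x(f_{j+1})}{12\alpha}\dom_{4.5\alpha}2\widehat\Delta_j+6\epsilon_j+120Z
\dom_{480\alpha}2\widehat\Delta_j+6\epsilon_j+\frac{\Delta+\epsilon_j}2.
\]
Subtract $\Delta/2$ and multiply by $2$. The subscript becomes $969\alpha$, and the
right-hand side becomes $4\widehat\Delta_j+13\epsilon_j\le26c_{j+1}$. This is
\eqref{eq:ib} for $j+1$.\qed

\section{Proof of Theorem~\ref{thm:lb}: The Lower Bound}

\paragraph{The instance.}
Let $k=\min\{\lfloor d/2\rfloor,\lfloor\log_d(SA/8)\rfloor\}\ge1$,
$b=\lfloor d/k\rfloor\ge2$, and $L=\lfloor D/10\rfloor$. Then $b^k\le SA/8$, $k\le2\ell$,
and $k=\Omega(\ell/\log d)$. An \emph{arm} is a vector $y\in\{0,1\}^d$ with exactly one
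$1$ in each of $k$ fixed disjoint blocks of size $b$, and zeros elsewhere.

Build a deterministic $A$-ary tree with $L_0=\lceil\log_Ab^k\rceil$ levels, where the
$i$th level from the bottom has $\lceil b^k/A^i\rceil$ states. Assign the $b^k$ arms to
the state-action pairs of the bottom level. Surplus actions duplicate other actions
of the same state. Each arm has two possible successors, which begin two
deterministic paths of $L$ states leading back to the root. The reward is $1$ on the
first path and $0$ everywhere else. Since $L_0\le\log_AS+2\le L$, there are at most
$S/4+3L\le S$ states.

A round from the root to the root takes exactly $L_0+L$ steps, so the horizon contains
$K=\lfloor T/(L_0+L)\rfloor\ge4T/D$ complete rounds. Give arm $y$ the feature
$y/\sqrt k$ for the rewarding path, and set all other features to zero. For a hidden
arm $y^*$, let $\theta^*=\varepsilon\sqrt k\,y^*$ with
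$\varepsilon=\frac12\sqrt{b/K}$. Then $\|\theta^*\|_2=k\varepsilon\le\frac12\sqrt{kd/K}\le\frac12$.
Arm $y$ leads to the rewarding path with probability
$\mathrm{sig}(\varepsilon\,y^\top y^*)$, where $\mathrm{sig}(z)=1/(1+e^{-z})$.

For $\|\theta\|_2\le1$, all nonzero transition probabilities exceed $1/4$, so
$\kappa=1/16$ is valid. Under $\theta^*$, each path has probability at least $1/3$. The
root is reached from any state within $2L$ steps, and any target is then visited
within three rounds in expectation. The diameter is therefore at most $8L\le D$.

\paragraph{The regret.}
We have $J^*=L\,\mathrm{sig}(k\varepsilon)/(L_0+L)$, and $\mathrm{sig}'\ge1/5$ on
$[0,1/2]$. Let $K_i$ count the complete rounds whose arm agrees with $y^*$ in block
$i$. The incomplete round earns at most $L$, so
\[
\E[\regret(T)]\ge\frac{L\varepsilon}5\sum_{i=1}^k(K-\E K_i)-L.
\]
Draw $y^*$ uniformly. Fix $i$ and the other blocks of $y^*$. Let $\E_0$ refer to the
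MDP in which block $i$ of $\theta^*$ is replaced by zero. Two Bernoulli laws whose
logits differ by $\varepsilon$ have Kullback--Leibler divergence at most
$\varepsilon^2/8$. The chain rule and Pinsker's inequality give
$\E K_i\le\E_0K_i+\frac{K\varepsilon}4\sqrt{\E_0K_i}$. The average of $\E_0K_i$ over the
$b$ choices for block $i$ is $K/b$. By concavity, the average of $\E K_i$ is at most
$K/b+K/8\le5K/8$. Hence some $y^*$ has
\[
\E[\regret(T)]\ge\frac3{80}Lk\sqrt{bK}-L\ge\frac1{40}Lk\sqrt{bK}
\ge\frac1{800}\sqrt{dkDT}.
\]
Here we used $\sqrt{bK}\ge80$, $L\ge D/20$, $kb\ge d/2$, and $K\ge4T/D$. Since
$k=\Omega(\ell/\log d)$, the theorem follows.\qed

\end{document}
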